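\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Learning from Hostile Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The PAC-Bayesian bounds of Alquier and Guedj for dependent data rest on a mixing assumption that involves only two observations at a time. We determine what can be learned under this assumption when the distribution is arbitrary and unknown. For every class of classifiers, or of $[-1,1]$-valued predictors, empirical risk minimization is minimax optimal among aggregation procedures up to a factor $24$. The minimax risk equals the worst-case uniform deviation up to a factor of order $\log n$, which cannot be removed in general. This deviation is in turn within a factor $4$ of a chi-square PAC-Bayesian bound with an optimized prior. The resulting rates are not those of Vapnik--Chervonenkis theory. They are $n^{-1/(d+1)}$ for halfspaces of $\R^d$, $d\ge2$, and $(\log n)^d/\sqrt n$ for orthants, even for stationary and pairwise independent observations.
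\end{abstract}

\section{Introduction}

Classification from i.i.d.\ observations has a complete theory. A class can be learned if and only if its empirical risks converge uniformly, the empirical risk minimizer (ERM) has the optimal rate, and this rate is given by the VC dimension \citep{VC71,DGL96}. Each of these statements has to be re-examined when the observations are dependent.
\medskip

Three kinds of assumptions have been used in place of independence.
\begin{itemize}
\item Ergodicity suffices for uniform convergence over VC classes \citep{AN10}, but yields no rate.
\item Conditions on the joint law of long stretches of the process do yield rates. Examples are $\beta$-mixing \citep{Yu94}, strong mixing between the whole past and the whole future \citep{SM26}, regeneration \citep{BA26}, and Dobrushin's condition, for which sharp rates are now available \citep{DDDJ19,Dob26}.
\item \citet{AG18}, building on \citet{HJ14} and \citet{BGLR16}, only ask that the mixing coefficients between two \emph{single} observations be summable. They also allow heavy tails, and call such data \emph{hostile}. Their bounds involve a chi-square divergence in place of the Kullback--Leibler divergence of \citet{McA99}, and the dimension enters the exponent of their rates.
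\end{itemize}
Alquier and Guedj present their method as simple but often sub-optimal. This leaves open whether a finer analysis, or a better estimator, could do more under the same assumption. To our knowledge the minimax rate was not known in their setting, even for linear classifiers in the plane.
\medskip

We answer this question for every class. The ERM remains optimal and learning remains tied to uniform convergence, but the VC dimension no longer gives the rate. Its role is taken by the chi-square PAC-Bayesian bound itself.
\medskip

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary process with marginal law $P$. We observe $Z_1,\dots,Z_n$, with empirical measure $P_n$, and we write $\mu g=\int g\,\dd\mu$. The parameter set $\Theta$ is countable, which avoids measurability issues. The loss of $\theta$ is a function $\ell_\theta(z)$, and
\[
r_n(\theta)=P_n\ell_\theta,\qquad R(\theta)=P\ell_\theta .
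\]

\begin{dfn}
Fix $s\in[2,\infty]$, let $\|\cdot\|_s$ be the norm of $L^s(P)$, and put
\[
\gamma_j=\sup\bigl\{|\Cov(g(Z_0),h(Z_j))|:\ \|g\|_s\le1,\ \|h\|_s\le 1\bigr\}.
\]
For $A\ge0$, $\cH_s(A)$ is the set of stationary processes with $\sum_{j\ge1}\gamma_j\le A$. We write $\cH(A)=\cH_\infty(A)$.
\end{dfn}

Let $\alpha_j=\alpha(\sigma(Z_0),\sigma(Z_j))$ be the coefficient of \citet{AG18}. For $s=\infty$ we have $\gamma_j=4\alpha_j$, so we recover exactly their assumption for bounded losses. For $s<\infty$, Davydov's inequality $\gamma_j\le8\alpha_j^{1-2/s}$ shows that their heavy-tailed setting is covered too. The set $\cH(0)$ consists of the stationary pairwise independent processes.

Denote by $\cQ(P,\sigma)$ the set of random probability measures $Q$ such that $\E Q=P$ and $\Var(Qg)\le\sigma^2\|g\|_s^2$ for all $g$. Expanding the variance shows that, on $\cH_s(A)$,
\begin{equation}\label{eq-var}
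P_n\in\cQ(P,\sigma_n),\qquad\text{where }\sigma_n^2=\frac{1+2A}{n}.
\end{equation}

We allow the prior to charge auxiliary losses, and we pay for the difference between the loss of $\theta$ and the average loss under the posterior. This device is familiar from margin bounds \citep{LST02}.

\begin{dfn}
Let $P$ have finite support $S$. A prior $\pi$ is a finitely supported probability measure on the functions $g:S\to\R$. Put
\[
g_\rho=\int g\,\rho(\dd g),\qquad v(\pi)=\int\|g-g_\pi\|_s^2\,\pi(\dd g),\qquad \gap(h)=Ph-\min_S h,
\]
and, for $\lambda>0$,
\[
B_{\pi,\lambda}(\theta;\sigma)=\inf_{\rho\ll\pi}\left\{\gap(\ell_\theta-g_\rho)+\frac{\chi^2(\rho,\pi)}{\lambda}\right\}+\frac{\lambda\sigma^2v(\pi)}4 .
\]
Finally, with $s=\infty$ and $P$ ranging over the finitely supported laws,
\[
\Gamma(\sigma)=\sup_P\ \inf_{\pi,\lambda}\ \sup_{\theta}\ B_{\pi,\lambda}(\theta;\sigma).
\]
\end{dfn}

For a given $\rho$, the best $\lambda$ turns the last two terms of $B_{\pi,\lambda}$ into $\sigma\sqrt{v(\pi)\chi^2(\rho,\pi)}$. This is a centered version of the bound of Alquier and Guedj.
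\medskip

Unless otherwise stated, $s=\infty$, the labels are in $\{-1,1\}$, the predictors $f_\theta$ map $\cX$ to $[-1,1]$, and
\begin{equation}\label{eq-loss}
\ell_\theta(x,y)=\frac{1-yf_\theta(x)}2 .
\end{equation}
For classifiers this is the $0$--$1$ loss. A \emph{procedure} maps the sample to an aggregation distribution $\hat\rho$ on $\Theta$. The minimax risk and the worst-case deviation are
\[
\cE_n=\inf_{\hat\rho}\ \sup_{\cH(A)}\ \E\left[\int R\,\dd\hat\rho-\inf_\Theta R\right],\qquad
\Delta_n=\sup_{\cH(A)}\ \E\sup_\Theta\,(R-r_n).
\]

\begin{thm}\label{thm-main}
For every class $(f_\theta)$, every $A\ge0$ and every $n\ge2$, the following hold.
\begin{enumerate}
\item[(i)] If $r_n(\hat\theta)\le\inf r_n+\eta$, then for every process in $\cH(A)$,
\[
\E R(\hat\theta)-\inf R\le24\,\cE_n+2\eta .
\]
\item[(ii)] $\displaystyle\frac{\Delta_n}{24\lceil\log_2n\rceil}\le\cE_n\le\Delta_n$.
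\item[(iii)] $\Delta_n\le\Gamma(\sigma_n)$. If $A\ge1$, then also $\Delta_n\ge\Gamma(\sigma_n)/4$.
\end{enumerate}
\end{thm}

Thus regularization, randomization and robust estimation of the risk cannot improve on the worst-case risk of the ERM by more than a constant. Nor can any proof technique improve on the PAC-Bayesian bound for the uniform deviation by more than a constant. The logarithm in (ii) is needed for some classes, but it disappears in the examples of Section~\ref{sec-rates}.

The upper bound in (iii) comes from the following known computation. It is the argument of \citet{AG18}, with the centered change of measure of \citet[Lemma 1]{OH21}.

\begin{prop}\label{prop-pac}
For any loss, any $s$, any finitely supported $P$ and any $Q\in\cQ(P,\sigma)$,
\[
\E\sup_\theta\bigl\{(P-Q)\ell_\theta-B_{\pi,\lambda}(\theta;\sigma)\bigr\}\le0 .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-pac}]
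Put $D=P-Q$. Since $Q$ is a probability measure on $S$, we have $Dh\le\gap(h)$ for every $h$. Hence, for all $\theta$ and $\rho$,
\begin{align*}
D\ell_\theta&=D(\ell_\theta-g_\rho)+Dg_\pi+\int D(g-g_\pi)\Bigl(\frac{\dd\rho}{\dd\pi}-1\Bigr)\dd\pi\\
&\le\gap(\ell_\theta-g_\rho)+\frac{\chi^2(\rho,\pi)}\lambda+Dg_\pi+\frac\lambda4\int\bigl(D(g-g_\pi)\bigr)^2\dd\pi .
\end{align*}
The last two terms depend neither on $\theta$ nor on $\rho$, and their sum has expectation at most $\lambda\sigma^2v(\pi)/4$.
\end{proof}

Section~\ref{sec-prior} proves a converse of this proposition for general losses and deduces (iii). Section~\ref{sec-minimax} proves (i) and (ii), and shows that the logarithm is needed. Section~\ref{sec-rates} computes the rates for halfspaces and orthants, and relates $\Gamma$ to statistical queries.

\section{Calculation of the optimal prior}\label{sec-prior}

In this section $s\in[2,\infty]$ and the loss are arbitrary. We fix $P$ with finite support $S$ and assume that $\sup_\theta|\ell_\theta(z)|<\infty$ for each $z\in S$. Call $b:\Theta\to\R$ a \emph{valid bound} if
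\[
\E\sup_\theta\{R(\theta)-r_n(\theta)-b(\theta)\}\le0
\]
for every process in $\cH_s(A)$ with marginal $P$. By \eqref{eq-var} and Proposition~\ref{prop-pac}, each $B_{\pi,\lambda}(\cdot\,;\sigma_n)$ is valid.

\begin{thm}\label{thm-converse}
Let $A\ge1$. For every valid bound $b$ and every $\eta>0$, there are $\pi$ and $\lambda$ such that
\[
B_{\pi,\lambda}(\theta;\sigma_n)\le4b(\theta)+\eta\qquad\text{for all }\theta\in\Theta .
\]
\end{thm}

The factor $4$ depends neither on the size of $S$ nor on the range of the losses, so it does not deteriorate as the tails get heavier. We obtain the prior as a Lagrange multiplier. This is in the spirit of the domination theorem of \citet{Pie67} and of majorizing measures for processes under moment conditions \citep{Tal90}. Here the positivity of the empirical measure must also be used, and it produces the term $\gap$.

\begin{prop}\label{prop-dual}
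Let $\sigma>0$ and $\Phi(\mu)=\sup_\theta\{(P-\mu)\ell_\theta-b(\theta)\}$. Assume that $\E\Phi(Q)\le0$ for all $Q\in\cQ(P,\sigma)$. Then for every $\eta>0$ there are $\pi,\lambda$ with $B_{\pi,\lambda}(\theta;\sigma)\le b(\theta)+\eta$ for all $\theta$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-dual}]
Taking $Q=P$ gives $b\ge0$, so $\Phi$ is finite and continuous on the simplex $K$ of probability measures on $S$. For $g_0\in\R^S$ and a finitely supported nonnegative measure $m$ on $\R^S$, consider
\[
\E\left[\Phi(Q)-(P-Q)g_0-\int\Bigl\{\bigl((P-Q)g\bigr)^2-\sigma^2\|g\|_s^2\Bigr\}m(\dd g)\right].
\]
This expression is affine in $(g_0,m)$. It is affine and continuous in the law of $Q$, which ranges over the compact convex set of laws on $K$. Its infimum over $(g_0,m)$ is $\E\Phi(Q)$ if $Q\in\cQ(P,\sigma)$, and $-\infty$ otherwise. By the minimax theorem \citep{Fan53}, there are $g_0$ and $m$ such that, for all $\theta$ and all $\mu\in K$,
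\begin{equation}\label{eq-dual}
(P-\mu)(\ell_\theta-g_0)-\int\bigl((P-\mu)g\bigr)^2\dd m+\sigma^2\int\|g\|_s^2\,\dd m\le b(\theta)+\eta .
\end{equation}
Let $\mu_\theta$ maximize the left-hand side over $K$, and put
\[
w_\theta(g)=2(P-\mu_\theta)g,\qquad u_\theta=\int w_\theta(g)\,g\,\dd m .
\]
By the first-order condition, $\mu_\theta$ also maximizes $\mu\mapsto(P-\mu)(\ell_\theta-g_0-u_\theta)$ over $K$. In other words,
\[
\gap(\ell_\theta-g_0-u_\theta)=(P-\mu_\theta)(\ell_\theta-g_0)-\frac12\int w_\theta^2\,\dd m .
\]
So \eqref{eq-dual} at $\mu=\mu_\theta$ reads
\begin{equation}\label{eq-dual2}
\gap(\ell_\theta-g_0-u_\theta)+\frac14\int w_\theta^2\,\dd m+\sigma^2\int\|g\|_s^2\,\dd m\le b(\theta)+\eta .
\end{equation}

Adding an atom at $g=0$ if needed, we may assume that $m$ has total mass $\kappa>0$. Choose $t>0$ with $4t\max_S|g|\le1$ on the support of $m$, so that $t|w_\theta|\le1$ for all $\theta$. Let $g\sim m/\kappa$ and let $\zeta$ be an independent uniform sign. Define $\pi$ as the law of $g_0+\zeta\kappa g/t$. Define $\rho_\theta$ as the law of the same function when the law of $(g,\zeta)$ is reweighted by the density $1+t\zeta w_\theta(g)$. Then $g_\pi=g_0$, $g_{\rho_\theta}=g_0+u_\theta$, and
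\[
\chi^2(\rho_\theta,\pi)\le\frac{t^2}\kappa\int w_\theta^2\,\dd m,\qquad v(\pi)=\frac\kappa{t^2}\int\|g\|_s^2\,\dd m .
\]
With $\lambda=4t^2/\kappa$, the claim follows from \eqref{eq-dual2}.
\end{proof}

We next turn random measures into stationary processes. From now on $N=2n$. A \emph{block} is an exchangeable vector $(W_1,\dots,W_N)$ such that $|\Cov(g(W_1),h(W_2))|\le A/n$ for all $g,h$ in the unit ball of $L^s$ of its marginal law.

\begin{lem}\label{lem-block}
Concatenate independent copies of a block and shift the result by an independent offset, uniform on $\{1,\dots,N\}$. The process obtained belongs to $\cH_s(A)$ and has the same marginal as the block. With probability at least $1/2$, the times $1,\dots,n$ fall in a single copy. Given this event, the sample has the law of $(W_1,\dots,W_n)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem-block}]
The offset makes the process stationary. Two times at distance $j$ fall in the same copy with probability $(1-j/N)_+$, and otherwise the observations are independent. Hence $\sum_{j\ge1}\gamma_j\le\frac An\cdot\frac{N-1}2\le A$. Taking $j=n-1$ and using exchangeability gives the remaining claims.
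\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-converse}]
Put $\sigma^2=A/n$ and let $Q\in\cQ(P,\sigma)$. Draw $W_1,\dots,W_N$ i.i.d.\ from $Q$, conditionally on $Q$. Since $\Cov(g(W_1),h(W_2))=\Cov(Qg,Qh)$, this is a block. In the process of Lemma~\ref{lem-block}, one copy contains a fraction $p\ge1/2$ of the sample. Given the offset and the measure $Q$ of that copy, $P_n$ has mean $P+p(Q-P)$. With $\Phi$ as in Proposition~\ref{prop-dual}, Jensen's inequality gives
\[
0\ge\E\Phi(P_n)\ge\E\Phi\bigl(P+p(Q-P)\bigr)\ge\E\Phi\bigl(P+\tfrac12(Q-P)\bigr).
\]
The last step holds because $t\mapsto\E\Phi(P+t(Q-P))$ is convex on $[0,1]$ and minimal at $0$, hence nondecreasing. Thus $2b$ satisfies the hypothesis of Proposition~\ref{prop-dual}, and $B_{\pi,\lambda}(\theta;\sigma)\le2b(\theta)+\eta/2$ for some $\pi,\lambda$. Finally $\sigma_n\le2\sigma$, so $B_{\pi,\lambda/2}(\theta;\sigma_n)\le2B_{\pi,\lambda}(\theta;\sigma)$.
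\end{proof}

We now return, for the rest of the paper, to $s=\infty$ and the loss \eqref{eq-loss}.

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
The constant $\Delta_n$ is a valid bound for every $P$. For $A\ge1$, Theorem~\ref{thm-converse} therefore gives $\Gamma(\sigma_n)\le4\Delta_n$. Next, Propositions~\ref{prop-pac} and~\ref{prop-dual} with a constant $b$ give
\begin{equation}\label{eq-gamma}
\Gamma(\sigma)=\sup_P\ \sup_{Q\in\cQ(P,\sigma)}\E\sup_\theta\,(P-Q)\ell_\theta ,
\end{equation}
where $P$ is finitely supported. The supremum is unchanged if all $P$ are allowed. Indeed, by monotone convergence it suffices to treat a finite subset of $\Theta$. For any $\eta>0$ there is then a measurable map $T$ with finite range such that $|\ell_\theta\circ T-\ell_\theta|\le\eta$ on this subset, and $Q\circ T^{-1}\in\cQ(P\circ T^{-1},\sigma)$. Now \eqref{eq-var} gives $\Delta_n\le\Gamma(\sigma_n)$.
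\end{proof}

\section{Bounding the minimax risk}\label{sec-minimax}

The usual lower bounds start from a shattered set and two close distributions. Ours use a feature of hostile data instead: the same sample can be typical of several distant distributions, and a good procedure must perform well for all of them at once.

Fix a procedure $\hat\rho$ and let $\varepsilon$ be its worst-case expected excess risk over $\cH(A)$. To \emph{run $\hat\rho$ on a list} $(U_1,\dots,U_N)$ means to feed it the first $n$ terms of an independent uniform shuffle of the list.

\begin{lem}\label{lem-list}
Let $U_1,\dots,U_N$ have laws $\mu_1,\dots,\mu_N$, with average $M$. Assume that
\[
\sum_{t\ne u}|\Cov(g(U_t),h(U_u))|\le2nA\qquad\text{whenever }|g|,|h|\le1 .
\]
When $\hat\rho$ is run on this list, $\E\int M\ell_\theta\,\hat\rho(\dd\theta)-\inf_\theta M\ell_\theta\le3\varepsilon$.
\end{lem}

The proof extends a classical example of pairwise independence, in which the permutations of three letters are mixed with the constant triples \citep{Fel68}.

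\begin{proof}[Proof of Lemma~\ref{lem-list}]
With probability $1-1/N$, let $W$ be a uniform shuffle of the list. With probability $1/N$, choose $t$ uniformly and draw $W_1,\dots,W_N$ i.i.d.\ from $\mu_t$. Then $W$ is exchangeable with marginal $M$, and
\begin{align*}
\E\,g(W_1)h(W_2)&=\frac1{N^2}\Bigl(\sum_{t\ne u}\E\,g(U_t)h(U_u)+\sum_t(\mu_tg)(\mu_th)\Bigr)\\
&=(Mg)(Mh)+\frac1{N^2}\sum_{t\ne u}\Cov(g(U_t),h(U_u)).
\end{align*}
So $W$ is a block. Under the process of Lemma~\ref{lem-block}, the sample comes from a single shuffled list with probability at least $\frac12(1-\frac1N)\ge\frac13$. The claim follows because the excess risk is nonnegative.
\end{proof}

Let $P^-$ denote the law of $(X,-Y)$ when $(X,Y)\sim P$. Note that $P^-\ell_\theta=1-R(\theta)$.

\subsection{Optimality of the ERM}

We make $\hat\rho$ minimize both $R$ and the extrapolated risk $2r_n-R$. Its success limits the curvature of $t\mapsto\inf(R+t(r_n-R))$, and this curvature controls the ERM.

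\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
Take a process in $\cH(A)$. Run $\hat\rho$ on the list made of $Z_1,\dots,Z_n$ and of $n$ independent draws from $\nu=\frac14P+\frac34P^-$. Lemma~\ref{lem-list} applies with $M=(P+\nu)/2$, for which $M\ell_\theta=\frac38+\frac14R(\theta)$. Hence
\[
\E\left[\int R\,\dd\hat\rho-\inf R\right]\le12\varepsilon .
\]
The lemma also applies conditionally on $Z_1,\dots,Z_n$, because all covariances then vanish. This time $M=(P_n+\nu)/2$ and $M\ell_\theta=\frac38+\frac14(2r_n-R)(\theta)$. Hence
\[
\E\left[\int(2r_n-R)\,\dd\hat\rho-\inf(2r_n-R)\right]\le12\varepsilon .
\]
Add the two inequalities and use $\int r_n\,\dd\hat\rho\ge\inf r_n$:
\[
\E\bigl[2\inf r_n-\inf(2r_n-R)-\inf R\bigr]\le24\varepsilon .
\]
On the other hand,
\[
R(\hat\theta)=2r_n(\hat\theta)-(2r_n-R)(\hat\theta)\le2\inf r_n+2\eta-\inf(2r_n-R).
\]
It remains to take the infimum over $\hat\rho$.
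\end{proof}

\subsection{From learning to uniform convergence}

We now mix $k$ independent samples. Either half of them may be regarded as part of the true distribution, the other half being noise, so $\hat\rho$ has to fit both halves. Repeating this as $k$ doubles shows that $\hat\rho$ fits $k$ samples almost as well as the class fits one. For large $k$, however, most of these samples are never seen.

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
For an approximate ERM and any fixed $\theta$,
\[
\E R(\hat\theta)\le\Delta_n+\E r_n(\hat\theta)\le\Delta_n+R(\theta)+\eta .
\]
So $\cE_n\le\Delta_n$.

For the converse, let $Z^1,Z^2,\dots$ be independent copies of a process in $\cH(A)$, with empirical risks $r_n^1,r_n^2,\dots$ Put $D_i=R-r_n^i$, and let $D_I$ be the average of the $D_i$ over $i\in I$. With $[k]=\{1,\dots,k\}$, set
\[
a_k=\E\sup_\Theta D_{[k]}\ge0 .
\]
For even $k$, draw $i_1,\dots,i_n$ independently and uniformly from $[k]$. Let $U_t=Z^{i_t}_t$ for $t\le n$, and let $U_{n+1},\dots,U_N$ be independent draws from $P^-$. Let $\hat\rho_k$ be the result of running $\hat\rho$ on this list, and put
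\[
b_k=\E\int D_{[k]}\,\dd\hat\rho_k\le a_k .
\]

Take $I\subset[k]$ of size $k/2$ and condition on $(Z^i)_{i\in I}$. For distinct $t,u\le n$, only the event $i_t=i_u\notin I$ contributes to the conditional covariance, so
\[
\Cov(g(U_t),h(U_u))=\frac1{2k}\Cov(g(Z_t),h(Z_u)).
\]
The other covariances vanish, and Lemma~\ref{lem-list} applies. The average conditional law $M$ satisfies
\[
M\ell_\theta=\tfrac12\bigl(1-R(\theta)\bigr)+\tfrac14R(\theta)+\tfrac14\bigl(R(\theta)-D_I(\theta)\bigr)=\tfrac12-\tfrac14D_I(\theta).
\]
Therefore $\E\int D_I\,\dd\hat\rho_k\ge a_{k/2}-12\varepsilon$. Averaging this inequality over $I$ and its complement gives $b_k\ge a_{k/2}-12\varepsilon$. Since $a_k\ge b_k$, induction yields
\begin{equation}\label{eq-doubling}
a_{2^J}\ge b_{2^J}\ge a_1-12J\varepsilon\qquad(J\ge1).
\end{equation}

The probability that $Z^i$ contributes to the $n$ terms fed to $\hat\rho$ is at most $n/(2k)$. This event depends only on the indices $i_t$ and on the shuffle. Conditionally on these, when the event fails, $\hat\rho_k$ is independent of the centered process $D_i$. Hence $\E\int D_i\,\dd\hat\rho_k\le na_1/(2k)$ for every $i$, and $b_k\le a_1/2$ when $k\ge n$. With $J=\lceil\log_2n\rceil$, \eqref{eq-doubling} gives $a_1\le24J\varepsilon$. Take the supremum over processes and the infimum over procedures.
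\end{proof}

The average of $k$ independent copies of $P_n$ belongs to $\cQ(P,\sigma_n/\sqrt k)$. So \eqref{eq-gamma} and \eqref{eq-doubling} also give the following bound, which will remove the logarithm in our examples:
\begin{equation}\label{eq-nolog}
\cE_n\ge\frac{\Delta_n-\Gamma(2^{-J/2}\sigma_n)}{12J}\qquad\text{for every integer }J\ge1 .
\end{equation}

\begin{rmk}
For a class of classifiers, $\cE_n\to0$ if and only if $\Delta_n\to0$. Indeed, $\cE_n\to0$ forces a finite VC dimension. Drawing one point from each of the $k$ samples gives $k$ i.i.d.\ points, so by Jensen's inequality $a_k$ is at most the expected uniform deviation of an i.i.d.\ $k$-sample. This tends to $0$ uniformly in $P$. Now let $n\to\infty$, and then $J\to\infty$, in \eqref{eq-doubling}.
\end{rmk}

\subsection{The logarithm is needed}

For a signed measure $\mu$ and $T\subset\cX$, write $\mu[T]=\int y\mathbf 1_T(x)\,\dd\mu$ and $\mu(T)=\int\mathbf 1_T(x)\,\dd\mu$.

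\begin{prop}\label{prop-log}
Fix $A\ge0$. For every large $n$ there is a finite class of $[0,1]$-valued predictors with $\Delta_n\ge1/8$ and $\cE_n\le C/\log n$, where $C$ depends only on $A$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-log}]
Let $\cX=\mathbb F_q^2$ for a prime $q\ge N$. A family of lines cuts its union into \emph{atoms}: the intersection points, and the lines with these points removed. Let $\cC_k$ consist of all unions of atoms of a family of at most $k$ lines. With $L=\lfloor(\log_2n)/20\rfloor$, the predictors and their risks are
\[
f=\frac1L\sum_{j=1}^L\mathbf 1_{F_j}\quad(F_j\in\cC_{2^j}),\qquad R=\frac12-\frac1{2L}\sum_{j=1}^LP[F_j].
\]

Let $U,V$ be independent and uniform on $\cX$. The points $U+tV$, $1\le t\le N$, are uniform, pairwise independent and collinear. Label them $+1$, shuffle them and apply Lemma~\ref{lem-block}. With probability at least $1/2$, the indicator of some line has $R-r_n=(1-1/q)/2\ge1/4$. As $f=0$ belongs to the class, $\Delta_n\ge1/8$.

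Now take any process in $\cH(A)$ and put $D=P-P_n$. For disjoint sets $T_i$, apply \eqref{eq-var} to $\sum_i\pm y\mathbf 1_{T_i}(x)$ and average over the signs. This gives $\sum_i\E D[T_i]^2\le\sigma_n^2$, hence $\E\max_i|D[T_i]|\le\sigma_n$.

Call a line $\Lambda$ heavy if $P(\Lambda)>\delta=n^{-1/6}$. Lines have VC dimension $2$, so by the net theorem of \citet{HW87} some set of $O(\delta^{-2})$ points meets every heavy line. The lines through a point become disjoint once that point is removed. Consequently
\[
e=\max_{\Lambda\text{ heavy}}|D[\Lambda]|+2^{L+1}\max_x|D[\{x\}]|
\]
satisfies $\E e\le C\sigma_n(\delta^{-2}+2^L)\le C'n^{-1/6}$, an empty maximum being $0$.

For each $j$, the ERM chooses a set $\hat F_j$ attaining $v_j=\max\{P_n[F]:F\in\cC_{2^j}\}\in[0,1]$. Let $k=2^j$ and $F\in\cC_k$. The at most $2k$ lines defining $F$ and $\hat F_j$ have at most $3k^2$ atoms. Each atom $T$ satisfies $|D[T]|\le e$ or $|P[T]|\le\delta$. Let $F'\in\cC_{2k}$ agree with $F$ on the atoms of the first kind and with $\hat F_j$ on the others. Then
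\[
P[F]-P[\hat F_j]\le P_n[F']-P_n[\hat F_j]+3k^2(e+\delta)\le v_{j+1}-v_j+3\cdot4^L(e+\delta).
\]
The differences $v_{j+1}-v_j$ sum to at most $1$. So the expected excess risk of the ERM is at most $1/(2L)+O(n^{1/10-1/6})$.
\end{proof}

\section{Optimal rates and statistical queries}\label{sec-rates}

We consider classifiers $f=2\mathbf 1_H-1$ on $\R^d$, where $H$ is a halfspace or an orthant $\{x:x_k\le a_k\text{ for all }k\}$. We take rational parameters, which does not change the traces on finite sets. For i.i.d.\ data both classes have rate $n^{-1/2}$. In Theorem~\ref{thm-rates} and its proof, constants depend only on $d$ and $A$.

\begin{thm}\label{thm-rates}
Fix $A\ge0$. As $n\to\infty$, each of $\cE_n$, $\Delta_n$ and $\Gamma(\sigma_n)$ is of exact order
\[
n^{-\frac1{d+1}}\quad\text{for halfspaces }(d\ge2),\qquad\frac{(\log n)^d}{\sqrt n}\quad\text{for orthants }(d\ge1).
\]
\end{thm}

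In particular, learning a halfspace to accuracy $\varepsilon$ from pairwise independent data takes of order $\varepsilon^{-(d+1)}$ observations. A dimension in the exponent, as in the oracle inequalities of \citet{AG18}, is thus unavoidable under their assumption. Moreover, halfspaces of $\R^d$ and orthants of $\R^{d+1}$ have the same VC dimension but very different rates.

A similar contrast between these classes is known in discrepancy theory \citep{MNT20}, from which we borrow cuttings and the Fourier method. The logarithms are those of the Rademacher--Menshov theorem; see \citet{Nar22} for their necessity for random walks with pairwise independent steps.

\subsection{Upper bounds}

Let $P$ be finitely supported, $\sigma\le1/2$, $Q\in\cQ(P,\sigma)$ and $D=P-Q$. We have $D\ell_\theta=\frac12D[\R^d]-D[H]$, and the first term is centered. By \eqref{eq-gamma} it suffices to bound $\E\sup_H|D[H]|$.

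The little Grothendieck theorem \citep[Section 5]{Pis12} states that for any operator $u$ from $\ell_\infty(S)$ to a Hilbert space, with $S$ finite, there is a probability measure $\nu$ on $S$ such that $\|ug\|^2\le2\|u\|^2\nu(g^2)$. Apply it to $g\mapsto Dg$ and put $\mu=(P+\nu)/2$. If $|g_i(x,y)|\le\mathbf 1_{T_i}(x)$ for each $i$, then
\begin{equation}\label{eq-max}
\E\max_i|Dg_i|\le\Bigl(\sum_i\E(Dg_i)^2\Bigr)^{1/2}\le2\sigma\Bigl(\sum_i\mu(T_i)\Bigr)^{1/2}.
\end{equation}
Also, if $H$ and $H'$ agree outside $T$ on the support, then
\begin{equation}\label{eq-bracket}
|D[H]-D[H']|\le P(T)+Q(T)\le4\mu(T)+|D(T)| .
\end{equation}

\paragraph{Halfspaces.}
We use the cutting lemma \citep{CF90,Mat91}. Given finitely many hyperplanes of $\R^d$ with total weight $1$, and $r\ge1$, the space can be divided into $O(r^d)$ possibly unbounded simplices, the interior of each being met by hyperplanes of total weight at most $1/r$.

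Write $x=(x',x_d)$, and give the dual hyperplane $\{(a,b):x_d=a\cdot x'+b\}$ the weight $\mu(\{x\})$. After a perturbation that preserves its trace on the support, every halfspace has the form $\{\pm(x_d-a\cdot x'-b)\ge0\}$ with $(a,b)$ interior to a simplex. Hence, for each level $j\ge0$, the halfspaces fall into at most $C2^{jd}$ groups, and the members of a group agree outside a common set of $\mu$-measure at most $2^{-j}$.

Pick a representative in each group. Given $H$, let $H_J$ represent its group at level $J$, and recursively let $H_{j-1}$ represent the group of $H_j$ at level $j-1$. The pair $(H_j,H_{j-1})$ takes at most $C2^{jd}$ values, and its two sets differ on a set of measure at most $2^{1-j}$. By \eqref{eq-max} and \eqref{eq-bracket},
\[
\E\sup_H|D[H]|\le4\cdot2^{-J}+C\sigma\sum_{j=0}^J2^{j(d-1)/2}.
\]
For $d\ge2$, taking $2^{-J}$ of order $\sigma^{2/(d+1)}$ gives
\begin{equation}\label{eq-up-half}
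\Gamma(\sigma)\le C\sigma^{2/(d+1)} .
\end{equation}

\paragraph{Orthants.}
Cut each axis at the quantiles of order $i2^{1-J}$, $0<i<2^{J-1}$, of the corresponding marginal of $\mu$. This gives fewer than $2^J$ consecutive pieces, each a point or an open interval of mass at most $2^{1-J}$. Let $H'\subset H$ be the union of the products of pieces contained in $H$.

The set $H\setminus H'$ is covered by at most $d$ slabs of mass at most $2^{1-J}$, one per axis, and the possible slabs for a given axis are disjoint. Now group the pieces of each axis dyadically. Then $H'$ is a disjoint union of dyadic boxes, with at most one box of each of the $(J+1)^d$ shapes, and the boxes of a given shape are disjoint. Applying \eqref{eq-max} to each of these disjoint families gives
\[
\E\sup_H|D[H]|\le2\sigma(J+1)^d+d\,(8\cdot2^{-J}+2\sigma).
\]
Taking $2^{-J}$ of order $\sigma$, we obtain
\begin{equation}\label{eq-up-orth}
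\Gamma(\sigma)\le C\sigma\log^d(1/\sigma).
\end{equation}

\subsection{Lower bounds}

We plant a random signal in the labels, and cancel the correlations it creates by the sine transform of \citet{Kri79}.

\begin{lem}\label{lem-plant}
Let $\cX_0\subset\cX$ have $m$ points, with $2m\log(2m)\le n$, and put $\langle g,h\rangle=m^{-1}\sum_{x\in\cX_0}g(x)h(x)$. Let $\xi:\cX_0\to[-1,1]$ be a centered random function such that
\begin{equation}\label{eq-plant}
\E\langle\xi,g\rangle^2\le\frac{\langle g,g\rangle}{4n}\qquad\text{for all }g .
\end{equation}
Then $\Delta_n\ge\frac1{24}\E\sup_\theta\langle\xi,f_\theta\rangle$, even for $A=0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem-plant}]
Draw $X_1,\dots,X_N$ i.i.d.\ and uniformly from $\cX_0$, independently of $\xi$. Let $\Omega$ be the event that no point is drawn more than $2N/m$ times. By Chernoff's bound, $\mathbb P(\Omega)\ge1-me^{-N/(3m)}\ge1/2$.

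Put $G_{tu}=\E[\xi(X_t)\xi(X_u)\mid X]$. For $c\in\R^N$, apply \eqref{eq-plant} to $g(x)=m\sum_{t:X_t=x}c_t$. On $\Omega$ we have $\langle g,g\rangle\le2N|c|^2$, so $0\le c^\top Gc\le|c|^2$. The entrywise powers of $G$ are submatrices of its tensor powers, so they too have norm at most $1$.

Write $\varpi=3.14\ldots$ The matrix with entries $\sin(\varpi G_{tu}/4)$ has norm at most $\sinh(\varpi/4)<1$, and its diagonal is nonnegative. Hence $\Sigma_{tt}=1$ and $\Sigma_{tu}=-\sin(\varpi G_{tu}/4)$ for $t\ne u$ define a covariance matrix. The signs of an $\mathcal N(0,\Sigma)$ vector have correlations $\frac2\varpi\arcsin\Sigma_{tu}=-G_{tu}/2$.

On $\Omega$, with probability $2/3$, use these signs as labels. On $\Omega$, with probability $1/3$, draw conditionally independent labels with means $\xi(X_t)$; call this the planted case. Outside $\Omega$, use independent uniform labels. Given $X$, the labels are centered and uncorrelated signs, hence pairwise independent. We have therefore built a block for $A=0$, with $R\equiv1/2$.

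Under the process of Lemma~\ref{lem-block}, for any fixed $\theta_0$,
\[
\E\sup_\Theta(R-r_n)=\frac12\,\E\sup_\theta\frac1n\sum_{t=1}^nY_t\,(f_\theta-f_{\theta_0})(X_t),
\]
and the supremum on the right is nonnegative. With probability at least $1/12$, the sample lies in a single planted copy. Given this event and $\xi$, each $X_t$ is still uniform, by symmetry of $\Omega$. So $Y_tf(X_t)$ has conditional mean $\langle\xi,f\rangle$. Jensen's inequality and $\E\langle\xi,f_{\theta_0}\rangle=0$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rates}]
Throughout, $\zeta$ is an independent uniform sign.

\emph{Halfspaces.} Fix a smooth function $\varphi$ supported in $[-1,1]$, with $\varphi^{(d-1)}(0)<0$ and $|\varphi^{(d)}|\le1$, and put $\psi=\varphi^{(d)}$. Then
\[
c_0=\int\psi(t)\sign(t)\,\dd t>0,\qquad|\hat\psi(\omega)|^2\le C\min(1,|\omega|^{2d})\le C|\omega|^{d-1}.
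\]
Let $0<\beta\le1/4$. Draw $a$ uniformly from $[0,\frac1{4d}]^{d-1}$ and, independently, $b$ uniformly from $[\frac14,\frac12]$. On $[0,1]^d$, set
\[
\tilde\xi(x)=\zeta\,\psi\Bigl(\frac{x_d-a\cdot x'-b}\beta\Bigr),\qquad f(x)=\zeta\sign(x_d-a\cdot x'-b).
\]
Then $\int\tilde\xi f=c_0\beta$. Let $g$ be bounded and supported in the cube. As a function of $b\in\R$, the integral $\int\tilde\xi g$ has a Fourier transform of modulus $\beta|\hat\psi(\beta\omega)|\,|\hat g(-\omega a,\omega)|$. Plancherel's formula and the substitution $\omega'=-\omega a$ give
\[
\E\Bigl(\int\tilde\xi g\Bigr)^2\le C\int_{\R}\int_{\R^{d-1}}\frac{\beta^2|\hat\psi(\beta\omega)|^2}{|\omega|^{d-1}}\,|\hat g(\omega',\omega)|^2\,\dd\omega'\dd\omega\le C\beta^{d+1}\int g^2 .
\]
Divide the cube into $m=K^d$ equal cubic cells. Let $\cX_0$ be the set of their centers, and let $\xi(x)$ be the average of $\tilde\xi$ over the cell of $x$. Applied to functions that are constant on cells, the last display gives \eqref{eq-plant} for $\beta=cn^{-1/(d+1)}$ with $c$ small.

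The cells that meet the hyperplane have total volume at most $C/K$, so $\langle\xi,f\rangle\ge c_0\beta-C/K$. This is at least $c_0\beta/2$ for some $K$ of order $1/\beta$. Then $m=O(n^{d/(d+1)})$, and for large $n$ Lemma~\ref{lem-plant} gives $\Delta_n\ge c'n^{-1/(d+1)}$.

\emph{Orthants.} Let $\cX_0=\{1,\dots,K\}^d$, where $K$ is the least integer such that $m=K^d\ge2^{d+1}\sqrt n$. Draw $a$ uniformly from $\cX_0$ and set
\[
\xi(x)=\zeta\prod_{k=1}^d\frac1{2(a_k-x_k)+1}.
\]
By Hilbert's inequality, the matrix with entries $1/(2(i-j)+1)$ has norm at most $\varpi/2<2$. Tensorizing gives $\E\langle\xi,g\rangle^2\le4^dm^{-2}\langle g,g\rangle$, which implies \eqref{eq-plant}. Choose the orthant with corner $a$ when $\zeta=1$, and an orthant missing $\cX_0$ when $\zeta=-1$. Then
\[
\E\sup_\theta\langle\xi,f_\theta\rangle\ge\frac1m\Bigl(\E\sum_{0\le j<a_1}\frac1{2j+1}\Bigr)^d\ge c\,\frac{(\log n)^d}{\sqrt n},
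\]
and Lemma~\ref{lem-plant} applies for large $n$.

\emph{Conclusion.} In both cases the lower bound on $\Delta_n$ matches the upper bound \eqref{eq-up-half} or \eqref{eq-up-orth} on $\Gamma(\sigma_n)$, and $\cE_n\le\Delta_n\le\Gamma(\sigma_n)$. The same upper bounds give a constant $J$ such that $\Gamma(2^{-J/2}\sigma_n)\le\Delta_n/2$ for all large $n$. By \eqref{eq-nolog}, $\cE_n\ge\Delta_n/(24J)$.
\end{proof}

\subsection{Statistical queries}

A statistical query algorithm \citep{Kea98} has no sample. It adaptively chooses functions $g$ with $|g|\le1$ and receives their means, each up to an arbitrary error of at most $\tau$. We say that it \emph{learns to accuracy $\varepsilon$} if, for every distribution and every such oracle, it outputs a $[-1,1]$-valued predictor with expected risk at most $\inf R+\varepsilon$. The predictor need not belong to the class.

\begin{prop}\label{prop-sq}
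Let $\cX$ be finite and $0<\sigma\le1$.
\begin{enumerate}
\item[(a)] If $k$ queries of tolerance $\tau$ suffice to learn to accuracy $\varepsilon$, then $\Gamma(\sigma)\le2\varepsilon+k\sigma^2/(2\tau^2)$.
\item[(b)] One can learn to accuracy $2\Gamma(\sigma)+6\sigma$ with a number of queries of tolerance $\sigma/8$ that is polynomial in $1/\sigma$ and $\log|\cX|$.
\end{enumerate}
\end{prop}

Combined with Theorem~\ref{thm-main}, this identifies the classes that can be learned from polynomially many hostile observations when $A\ge1$ is fixed and $\log|\cX|$ is polynomial. They are those of polynomial distribution-free agnostic query complexity, and the ERM learns them. The proof of the proposition follows the ideas of \citet{GHRU11} and \citet{Fel17}.

\begin{proof}[Proof of Proposition~\ref{prop-sq}]
(a) Let $Q\in\cQ(P,\sigma)$, $M_0=(P+P^-)/2$ and $M_Q=(Q+P^-)/2$. Run the algorithm with exact answers for $M_0$. Its queries and output are independent of $Q$, so the output has expected risk $1/2$ under $M_Q$. Consider the oracle for $M_Q$ that returns $M_0g$ whenever this is allowed. By Chebyshev's inequality, it produces a different run with probability at most $k\sigma^2/(4\tau^2)$. Hence
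\[
\frac12-\frac{k\sigma^2}{4\tau^2}\le\E\inf_\theta M_Q\ell_\theta+\varepsilon=\frac12-\frac12\,\E\sup_\theta(P-Q)\ell_\theta+\varepsilon ,
\]
and \eqref{eq-gamma} gives the claim.

(b) Put $t=\Gamma(\sigma)+2\sigma$ and fix $P$. No random $Q$ with values in the compact set $\{\mu:\sup_\theta(P-\mu)\ell_\theta\ge t\}$ can satisfy $\E((P-Q)g)^2\le\sigma^2$ for all $|g|\le1$. Otherwise we would have $Q\in\cQ(\E Q,\sigma)$ and $|(P-\E Q)\ell_\theta|\le\sigma$, hence $t\le\Gamma(\sigma)+\sigma$. By the minimax theorem, some law $m$ on queries satisfies $\int((P-\mu)g)^2\dd m\ge\sigma^2$ on this set.

Flipping the labels handles deviations of the opposite sign. Let $m_P$ be the average of the two laws. Whenever $\sup_\theta|(P-\mu)\ell_\theta|\ge t$, a query $g\sim m_P$ has $|(P-\mu)g|\ge\sigma/2$ with probability at least $\sigma^2/16$.

Let $\mu$ be the unknown distribution, and start from the uniform $P$. Draw queries from $m_P$ until an answer differs from $Pg$ by at least $3\sigma/8$. Changing the sign of $g$ if needed, we then have $(\mu-P)g\ge\sigma/4$. Replace $P$ by the law proportional to $e^{\sigma g/4}P$. By Hoeffding's lemma, this lowers the Kullback--Leibler divergence $\mathcal K(\mu,P)$ by at least $\sigma^2/32$. So there are at most $T=1+32\sigma^{-2}\log(2|\cX|)$ rounds.

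Stop when $\lceil16\sigma^{-2}\log(T/\sigma)\rceil$ successive draws produce no update. With probability at least $1-\sigma$, the final $P$ satisfies $\sup_\theta|(P-\mu)\ell_\theta|<t$. Output a $\sigma$-approximate minimizer of $P\ell_\theta$. Its expected excess risk is at most $2t+2\sigma$.
\end{proof}

\section{Discussion and perspectives}

When dependence is controlled only through pairs of observations, the chi-square PAC-Bayesian bound is the right measure of complexity, provided that the prior may charge auxiliary losses. Slow rates are then a property of the problem. Avoiding them requires further assumptions, for instance on the joint law of more than two observations.

Our results have three limits. First, the minimax statements concern aggregation distributions on $\Theta$, as in \citet{AG18}, and do not cover predictors outside the convex hull of the class. Second, they use the symmetry of the loss \eqref{eq-loss} under a flip of the label. For other losses, including the quadratic loss, we characterize the valid bounds (Theorem~\ref{thm-converse}) but not the minimax risk. Third, the optimal prior depends on $P$, so it is a tool of analysis rather than something computed from the sample; the ERM does not need it. We also do not know whether the logarithm in Theorem~\ref{thm-main}(ii) is needed for $\{-1,1\}$-valued classes.

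\end{document}
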